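# A SHARP THRESHOLD FOR POOLING EVIDENCE IN SELECTIVE RANKINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selective ranking orders two items only if a supermajority of the population agrees. Existing guarantees check each pair separately, so they need quadratically many users in the number of items $n$. We determine when sharing evidence across pairs avoids this cost, assuming only that each user has transitive preferences. Suppose each user sees $k$ items. We must recover the tiers whose dissent is at most $\beta$ and display no comparison whose dissent exceeds $\tau$. We prove that there is a threshold $\psi_k(\beta)$ with the following property. If $\tau>\psi_k(\beta)$, then $O(n\log^2 n)$ users suffice. If $\tau<\psi_k(\beta)$, every procedure needs $\Omega(n^2)$ users. The same threshold governs the certification of pairwise training labels, whose cost above the threshold is $\Theta(n\log n)$. We show that $\psi_k(0)=1/\lfloor (k+1)^2/4\rfloor$ and that $\psi_k(\beta)\to\sqrt{2\beta}$ as $k$ grows. In particular, one comparison per user never beats the quadratic cost, while two comparisons per user can.

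## 1 INTRODUCTION

Selective aggregation lets a system act on what a population agrees about and abstain elsewhere. Kadekodi et al. [12] do this by placing items in tiers, so that few people object to any comparison between tiers. The *SE-RO* method [2] estimates these tiers from sampled users who each judge a few pairs. Its recovery guarantee uses $O(n^2\log n)$ users when the workload per user and the support margin are fixed. The authors of [2] close by asking when pooling information across pairs can lower this cost, and what happens when the shared model is wrong.

Pooling is easy under a Bradley–Terry model, where $n$ scores determine every comparison. But a selective ranking exists to respect disagreement that such a model cannot express. We therefore ask whether a procedure can certify comparisons that it never shows to anyone, with a guarantee that holds for every population of transitive users.

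It can, and the worst-case cost changes abruptly. Call the share of users who do not support a comparison its *dissent*. Let $\tau$ be the largest dissent we may display, and let $\beta<\tau$ be the dissent up to which we must recover comparisons.

We make the following contributions.

1. For every slate size $k$, we identify a threshold $\psi_k(\beta)$ that separates near-linear from quadratic sample complexity (Thm. 7). Away from the threshold itself, no intermediate exponent occurs.
2. Above the threshold, we recover tiers from $O(n\log^2 n)$ users. We also certify all but $\varepsilon n^2$ of the broadly supported pairs from an optimal $O(n\log n)$ users, with all questions fixed in advance.
3. We compute the threshold exactly at $\beta=0$, exactly in the limit of large $k$, and within a factor of two everywhere (Thm. 8). Some bounded slate size permits pooling if $\tau^2>2\beta$, and none does if $\tau^2<2\beta$.

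**Related Work.** *Selective aggregation.* The target ranking is that of [12], and the sampling problem comes from [2]. Finding tiers resembles finding the top cycle of a tournament, which takes $\Omega(n^2)$ edge queries in general and fewer when the top cycle is small [16]. To our knowledge, ours is the first subquadratic guarantee for supermajority tiers of arbitrary sizes in an arbitrary population of rankings. Near-linear guarantees are known under parametric choice models [6, 18].

*Learning from small slates.* Halpern et al. [11] characterize the scoring rules computable from $k$-item queries. Chierichetti et al. [5] find the slate size needed to learn a general random utility model. Several works show that triples, or two comparisons per user, identify features of a population that single comparisons miss [4, 8, 19]. In particular, $k$-item slates reveal $k-1$ moments of an item's rank [11, 19]. Our separation is of a different kind. Our target is already identified by single comparisons, yet triples can reduce its cost by a factor of almost $n$.

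*Techniques.* We borrow random landmarks from beacon-based triangulation of metrics [14]. Comparing an item with exchangeable copies of itself is the idea behind stable lotteries [3], which have been applied to leaderboards [10]. Our tier algorithm uses sampled multiplicative weights [7, 9], and our certificates resemble those of flag algebras [20]. To evaluate the threshold we use two classical tools: extremal couplings with fixed marginals [17, 21] and the Chebyshev–Markov–Stieltjes method for moment problems [13].

## 2 PROBLEM STATEMENT

Items are indexed by $[n]$. The dissent of the comparison $a\succ b$ is
$$d_{ab}=1-\Pr(\text{a random user strictly prefers } a \text{ to } b).$$
Ties count as dissent, and $d_{aa}=1$. For $t<1/2$, let $\mathcal P(t)=\{(a,b):d_{ab}\le t\}$.

A *$t$-cut* is an ordered partition $(A,B)$ of the items with $A\times B\subseteq\mathcal P(t)$. Since $d_{ab}+d_{ba}\ge1$, the $t$-cuts are nested. They are the tier boundaries of the *population selective ranking* $S(t)$, which is the ranking $S_\sigma$ of [2] at support floor $\sigma=1-t$. We write $\mathcal D(T)$ for the comparisons between tiers of a tiered ranking $T$.

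**Assumption 1 (Population and queries).**

- *Population.* The population is an arbitrary distribution over weak orders of $[n]$.
- *Users.* A procedure queries at most $p$ users, drawn independently from the population.
- *Slates.* Each user is shown one slate of at most $k$ items and reports their order on it. The procedure may randomize and may choose slates using earlier answers.

Unlike [2], we require individual transitivity. Without it, one pair can be changed while all others stay fixed, and there is nothing to pool.

**Tasks.** Fix $0\le\beta<\tau<1/2$, $\varepsilon\in(0,1/20]$ and $\delta\in(0,1/6]$. On every population, a procedure must succeed with probability at least $1-\delta$.

- *Ranking.* Output a tiered ranking $T$ with $\mathcal D(S(\beta))\subseteq\mathcal D(T)\subseteq\mathcal D(S(\tau))$.
- *Labeling.* Output a set $\widehat{\mathcal P}\subseteq\mathcal P(\tau)$ that contains all but at most $\varepsilon n^2$ pairs of $\mathcal P(\beta)$.

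Labeling corresponds to the pairwise training labels of [2]. It remains meaningful when the population has a single tier. Neither task permits even one displayed comparison with dissent above $\tau$. Asymptotic notation hides dependence on $k,\beta,\tau,\varepsilon,\delta$.

**The threshold.** We measure how much dissent one pair can hide among interchangeable items. For $s\ge2$, take two sets of abstract *slots*, $X=\{x_1,\dots,x_s\}$ and $Y=\{y_1,\dots,y_s\}$. On strict rankings of these slots, let
$$I=\mathbf 1\{y_1\succ x_1\}.$$
A law on these rankings is *exchangeable* if it is invariant under permutations within $X$ and within $Y$. A set of slots is *blind* if it has at most $k$ members and does not contain both $x_1$ and $y_1$.

**Definition 2 (Pooling threshold).** Let $\psi_{k,s}(\beta)$ be the maximum of $\mathbb E_Q I$ over pairs of laws $(P,Q)$ such that $P$ is exchangeable, $\mathbb E_PI\le\beta$, and $P$ and $Q$ have the same marginal on every blind set. Set
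$$\psi_k(\beta)=\inf_{s\ge2}\psi_{k,s}(\beta).$$

This definition describes one highly symmetric obstacle to pooling. The algorithms below show that it is the only obstacle, even in populations with no symmetry.

## 3 ALGORITHMS

Both algorithms bound the dissent of a pair by a sum of two scores, one for each item. For an example, take a population without ties and any two further items $a',a''$. A user who prefers $b$ to $a$ either ranks $a$ last among $a,a',a''$ or prefers $b$ to one of $a',a''$. Hence
$$d_{ab}\le \Pr(a\text{ is last among }a,a',a'')+(d_{a'b}+d_{a''b}).$$
No term requires showing $a$ with $b$. If $a,a',a''$ are exchangeable, the first term is $1/3$ on average. We now find the best inequalities of this type.

A *chain event* has the form $z_1\succ\dots\succ z_j$ for $1\le j\le k$ distinct slots.

**Definition 3 (Certificate).** A certificate of size $s$ consists of functions $f,g$ on rankings of the slots and numbers $c\in\mathbb R$, $\lambda\ge0$. Here $f$ is a linear combination of chain events avoiding $y_1$, and $g$ is a linear combination of chain events avoiding $x_1$. We require:

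- (C1) $I\le f+g$ on every ranking;
- (C2) $\mathbb E_P(f+g)\le c+\lambda\,\mathbb E_PI$ for every exchangeable $P$.

**Lemma 4 (Duality).** *$\psi_{k,s}(\beta)$ is the minimum of $c+\lambda\beta$ over certificates of size $s$.*

For the rest of this section, assume $\tau>\psi_k(\beta)$ and fix a certificate with
$$\kappa:=c+\lambda\beta<\tau.$$
It does not depend on $n$ or on the population. Section A.5 gives explicit certificates.

**Scores.** Fill $x_1$ with an item $a$, fill $y_1$ with an item $b$, and fill the other slots with a tuple $Z$ of $2s-2$ *anchor* items. Repeats are allowed. A user's weak order then ranks the slots. We break ties by putting $Y$ slots before $X$ slots, and then by independent uniform priorities. Under this rule $\mathbb EI=d_{ab}$.

The mean of $f$ does not depend on $b$, so we call it $F_Z(a)$. Likewise, we call the mean of $g$ by the name $G_Z(b)$. By (C1),
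$$d_{ab}\le F_Z(a)+G_Z(b)\qquad\text{for all }a,b,Z. \tag{1}$$
Suppose the filling is random, with a law invariant under permutations within $X$ and within $Y$. Then the induced ranking of the slots is exchangeable, and (C2) gives
$$\mathbb E\,[F_Z(a)+G_Z(b)]\le c+\lambda\,\mathbb E\,d_{ab}. \tag{2}$$

A chain event is decided by at most $k-1$ comparisons of consecutive slots. Write $f=\sum_jw_j\mathbf 1_{E_j}$, draw $j$ with probability proportional to $|w_j|$, and return $\|w\|_1\operatorname{sign}(w_j)\mathbf 1_{E_j}$. This is an unbiased *one-user estimate* of $F_Z(a)$. The same works for $G_Z(b)$. Let $K\ge1$ be a constant bounding the absolute values of both estimates.

**On Pairwise Labels.** Algorithm 1 compares every item with a constant number of random landmarks.

> **Algorithm 1: Landmark Labels**
>
> **Input:** number of landmarks $\ell$, accuracy $\gamma=(\tau-\kappa)/4$
>
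> 1. Draw $\ell$ landmark items independently and uniformly.
> 2. For every item $a$ and every anchor tuple $Z$ of landmarks, compute averages $\widehat F_Z(a)$ and $\widehat G_Z(a)$ of one-user estimates.
> 3. Admit $(a,b)$ if $\widehat F_Z(a)+\widehat G_Z(b)\le\kappa+2\gamma$ for some $Z$.
>
> **Output:** the admitted pairs

**Theorem 5 (Pooled labels).** *If $\tau>\psi_k(\beta)$, then Algorithm 1 with a suitable constant $\ell$ solves the labeling task with $O(n\log n)$ users. Its questions do not depend on any answers.*

**On Tiers.** A single uncertified pair can destroy a tier boundary, so the ranking task needs more. Algorithm 2 moves the anchors toward items that have not yet been certified. When the anchors themselves are contested, it looks for a contested pair and discards part of the problem.

Fix $\gamma>0$ with $\gamma<1/2-\beta$ and $(5\lambda+4)\gamma\le\tau-\kappa$. Set $\eta=\gamma/K^2$ and $N=\lceil40K^2\gamma^{-2}\log n\rceil$. To *measure* a probability is to average $\lceil2\gamma^{-2}\log n\rceil$ fresh observations of it. For distributions $\mu,\nu$ on items, let $d(\mu,\nu)=\sum_{a,b}\mu(a)\nu(b)d_{ab}$. We measure it by giving each user a fresh pair from $\mu\times\nu$.

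> **Algorithm 2: Trim$(A,B,\text{side})$**
>
> **Input:** disjoint sets $A,B\subseteq[n]$, side $\in\{\text{left},\text{right}\}$
>
> Set $C(i)=0$ for $i\in A\cup B$. Repeat until $N$ scoring steps have occurred or a set is empty:
>
> 1. Let $\mu$ on $A$ and $\nu$ on $B$ be proportional to $e^{\eta C(\cdot)}$. Measure $d(\mu,\nu)$.
> 2. *Scoring step*, if the result is at most $\beta+4\gamma$. Draw $Z\sim\mu^{s-1}\times\nu^{s-1}$. Add a one-user estimate of $F_Z(a)$ to $C(a)$ for each $a\in A$. Add one of $G_Z(b)$ to $C(b)$ for each $b\in B$.
> 3. *Search step*, otherwise. Draw $(a,b)\sim\mu\times\nu$ and measure $d_{ab}$. If the result exceeds $\beta+\gamma$, report $(a,b)$ and delete items. For side left, delete all items $\ge a$ from $A$. For side right, delete all items $\le b$ from $B$.

> **Algorithm 3: Pooled Tiers**
>
> 1. Run merge sort, placing $a$ before $b$ when the measured $d_{ab}$ is below $1/2$. Rename the items $1,\dots,n$ in sorted order. Boundary $j$ separates $j$ from $j+1$.
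> 2. Halve $[n]$ recursively into intervals. For each interval with left half $A$ and right half $B$, run Trim$(A,B,\text{left})$ and Trim$(A,B,\text{right})$, each on fresh copies of the halves.
> 3. For each reported pair $(a,b)$, erase boundaries $a,\dots,b-1$.
>
> **Output:** the tiers defined by the remaining boundaries

**Theorem 6 (Pooled tiers).** *If $\tau>\psi_k(\beta)$, then Algorithm 3, stopped at a budget of $O(n\log^2n)$ users, solves the ranking task with probability $1-O(n^{-2})$.*

## 4 RESULTS

Our main theorem says that these algorithms work up to the point at which every subquadratic procedure fails.

**Theorem 7 (Sharp threshold).** *Let $k\ge2$ and $0\le\beta<\tau<1/2$.*

*(a) If $\tau>\psi_k(\beta)$, the labeling task takes $\Theta(n\log n)$ users. The ranking task takes $O(n\log^2n)$ and $\Omega(n\log n)$ users. The upper bounds ask each user for at most $k-1$ pairwise comparisons.*

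*(b) If $\tau<\psi_k(\beta)$, both tasks require at least $\lfloor n/2\rfloor^2/k^2$ users for every $n\ge4$. This holds even if each query returns the population's exact distribution of orders on the slate.*

In case (b), testing every pair is therefore optimal up to a logarithmic factor. We next evaluate the threshold. Let $M_k=\lfloor(k+1)^2/4\rfloor$.

**Theorem 8 (Value of the threshold).** *For $k\ge2$ and $0\le\beta<1/2$,*
$$\max\Big\{\frac1{M_k},\sqrt{2\beta}\Big\}\;\le\;\psi_k(\beta)\;\le\;\min\Big\{\frac1{M_k}+(M_k-1)\beta,\ \sqrt{2\beta+\frac1{k-1}}\Big\}.$$
*Hence $\psi_k(0)=1/M_k$ and $\lim_{k\to\infty}\psi_k(\beta)=\sqrt{2\beta}$. Moreover, $\psi_k(\beta)$ is at most twice the lower bound.*

**Corollary 9 (When pooling is possible).** *If $\tau^2>2\beta$, any fixed $k>1+1/(\tau^2-2\beta)$ allows both tasks to be solved with $O(n\log^2n)$ users. If $\tau^2<2\beta$, both tasks need $\lfloor n/2\rfloor^2/k^2$ users for every $k$.*

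**On Workload per User.** Since $\psi_2(\beta)\ge1/2$, one comparison per user costs $\Omega(n^2)$ users even when we seek only unanimous tiers. Since $\psi_3(\beta)\le1/4+3\beta$, two comparisons per user can reduce the cost to near-linear.

Consider the support floor of 60% used in [2]. Two comparisons per user recover tiers at any fixed support level above 95%. Larger slates reach any level above 92%, and no bounded slate reaches a level below 92%. Table 1 gives other floors.

*Table 1: Exact limits of near-linear recovery.*

| Support floor $1-\tau$ | Smallest slate for unanimous tiers | Critical support $1-\tau^2/2$ |
|---|---|---|
| 0.60 | 3 | 0.920 |
| 0.70 | 3 | 0.955 |
| 0.80 | 4 | 0.980 |
| 0.90 | 6 | 0.995 |

**On Errors in a Shared Model.** A perfect fit to the observed slates does not make a parametric model safe. The couplings of [17, 21] have the following consequence for the Plackett–Luce model, whose pairwise marginals are Bradley–Terry.

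**Proposition 10 (Hidden reversals).** *Suppose a Plackett–Luce population supports $a\succ b$ at a rate of at most 80%. Then another population agrees with it on every slate, of any size, that does not contain both items, and at least 52% of its users prefer $b$ to $a$.*

So if a procedure is safe on all populations, it displays such a comparison without ever showing the pair with probability at most $\delta$. This is true even when the model is correct.

**On Adaptivity and Omitted Pairs.** Algorithm 3 adapts its questions, and Algorithm 1 may omit a few supported pairs. Both features are necessary.

**Proposition 11 (Necessary relaxations).** *For all $0\le\beta<\tau<1/2$, nonadaptive ranking requires $\Omega(n^2/k^2)$ users. So does adaptive labeling with $\varepsilon=0$.*

Thus the tiers can be much cheaper to learn than the full relation from which they are built. All proofs are in Appendix A.

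## 5 CONCLUDING REMARKS

Individual transitivity is enough to certify quadratically many comparisons from a near-linear sample. The price is a gap between the support we guarantee and the support we recover, and $\psi_k$ gives that price exactly.

Our bounds concern the worst-case population, and particular populations may be easier. The constants are large, especially in Thm. 5, and we have not tested the algorithms on data. We leave open the case $\tau=\psi_k(\beta)$, the remaining logarithmic gap for ranking, and a closed form for $\psi_k(\beta)$ when $\beta>0$. We also assume representative sampling and do not treat recording bias.

## AI USE STATEMENT

An AI system wrote this paper and its proofs. The proofs have not been machine-checked.

# Supplementary Materials

## A PROOFS

### A.1 Certificates

*Proof of Lem. 4.* Permutations within $X$ and within $Y$ split the rankings into orbits. An exchangeable law is a mixture $P=\sum_oP_oU_o$ of the uniform laws $U_o$ on these orbits. Thus $\psi_{k,s}(\beta)$ is the value of a linear program in the nonnegative variables $Q(\cdot)$ and $P_o$. It maximizes $\mathbb E_QI$ subject to
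$$\sum_oP_o=1,\qquad\sum_oP_o\,\mathbb E_{U_o}I\le\beta,\qquad Q(E)=\sum_oP_oU_o(E),$$
where $E$ ranges over chain events on blind sets. A chain on one slot is the sure event, so $Q$ has total mass one. The program is bounded. It is feasible, since we may take $P=Q$ exchangeable with $X$ always above $Y$.

Give the three groups of constraints the multipliers $c$, $\lambda\ge0$ and $h_E$, and set $h=\sum_Eh_E\mathbf 1_E$. The dual minimizes $c+\lambda\beta$ subject to
$$h\ge I,\qquad \mathbb E_{U_o}h\le c+\lambda\,\mathbb E_{U_o}I\quad\text{for every }o.$$
Put the terms of $h$ that avoid $y_1$ into $f$. The remaining terms avoid $x_1$ and form $g$. This turns a dual solution into a certificate. Conversely, a certificate gives the dual solution $h=f+g$. Strong duality completes the proof. □

### A.2 Pooled labels

We use the Kővári–Sós–Turán theorem [15]. For $m\ge s$, an $m\times m$ binary matrix with no $s\times s$ all-ones submatrix has at most $(s-1)^{1/s}m^{2-1/s}+(s-1)m$ ones.

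*Proof of Thm. 5.* Say that a list of landmarks *misses* $(a,b)$ if $d_{ab}\le\beta$ but $F_Z(a)+G_Z(b)>\kappa$ for every anchor tuple $Z$ from the list.

Draw $m=\ell+2$ independent uniform items $v_1,\dots,v_m$. Set $H_{ij}=1$ if $i\ne j$ and the list $(v_h)_{h\ne i,j}$ misses $(v_i,v_j)$. Otherwise set $H_{ij}=0$.

We claim that $H$ has no $s\times s$ all-ones submatrix. Suppose it has one, with row set $U$ and column set $V$. These sets are disjoint because the diagonal is zero. Fill $X$ with $(v_i)_{i\in U}$ and $Y$ with $(v_j)_{j\in V}$, in independent uniform orders. In every such filling, the pair $(a,b)$ in slots $x_1,y_1$ is missed by a list containing all the anchors. So every filling has $d_{ab}\le\beta$ and $F_Z(a)+G_Z(b)>c+\lambda\beta$. Averaging contradicts (2).

By symmetry, and since $(s-1)^{1/s}\le2$,
$$\Pr(H_{12}=1)\le\frac{2m^{2-1/s}+sm}{m(m-1)}\le(2s+4)\,\ell^{-1/s}.$$
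The left side is the expected fraction of the $n^2$ pairs missed by $\ell$ random landmarks. Choose a constant $\ell\ge s$ that makes the right side at most $\varepsilon\delta/2$. By Markov's inequality, at most $\varepsilon n^2$ pairs are missed with probability at least $1-\delta/2$.

There are at most $2n\ell^{2s-2}=O(n)$ scores. By Hoeffding's inequality, $O(\log n)$ users per score make all estimates accurate to within $\gamma$ with probability at least $1-\delta/2$. On this event, (1) shows that every admitted pair has $d_{ab}\le\kappa+4\gamma=\tau$. Also, every pair of $\mathcal P(\beta)$ that is not missed is admitted. □

### A.3 Pooled tiers

By Hoeffding's inequality, a measurement errs by more than $\gamma$ with conditional probability at most $2n^{-4}$. We first analyze an *ideal run*, in which each such measurement is replaced by its true value. One-user estimates are left unchanged.

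**Lemma 12 (Trimming).** *In an ideal run of Trim, every reported pair has $d_{ab}>\beta$. With probability $1-O(n^{-3})$, both of the following also hold.*

*(i) The call uses $O((|A|+|B|)\log n+\log^2n)$ users and $O(|A|+|B|+\log n)$ measurements.*

*(ii) Every pair of undeleted items $a\in A$, $b\in B$ has $d_{ab}\le\tau$.*

*Proof.* A reported pair has a measured dissent above $\beta+\gamma$, so $d_{ab}>\beta$.

(i) Let $m$ be the initial value of $|A|+|B|$. A search step occurs only if $d(\mu,\nu)>\beta+3\gamma$. Dissent is at most one, so the drawn pair has $d_{ab}>\beta+2\gamma$ with conditional probability at least $\gamma$. Such a pair is reported and causes a deletion. There can be at most $m$ deletions.

Let $J=\lceil(2m+24\log n)/\gamma\rceil$. By stochastic domination and a Chernoff bound, more than $J$ search steps occur with probability at most
$$\Pr(\mathrm{Binomial}(J,\gamma)\le m)\le e^{-\gamma J/8}\le n^{-3}.$$
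Each step makes at most two measurements. Each of the at most $N$ scoring steps uses at most $m$ further users. This proves (i).

(ii) In scoring step $t$, let $\mu_t,\nu_t$ be the weights and let $\xi_t(i)\in[-K,K]$ be the increment of $C(i)$. Consider the potential $\sum_{a\in A}e^{\eta C(a)}$, summed over the current set $A$. It starts at most $n$, and deletions only lower it. By Hoeffding's lemma, step $t$ multiplies it by
$$\sum_a\mu_t(a)e^{\eta\xi_t(a)}\le\exp\big(\eta\langle\mu_t,\xi_t\rangle+\eta^2K^2/2\big).$$
If a pair $(a,b)$ survives, then all $N$ scoring steps have occurred, and
$$C(a)\le\sum_{t=1}^N\langle\mu_t,\xi_t\rangle+\frac{\log n}{\eta}+\frac{N\eta K^2}2\le\sum_{t=1}^N\langle\mu_t,\xi_t\rangle+\gamma N.$$
The same argument applies to $B$. With $V_t=\langle\mu_t,\xi_t\rangle+\langle\nu_t,\xi_t\rangle$, we obtain
$$C(a)+C(b)\le\sum_{t=1}^NV_t+2\gamma N. \tag{3}$$

Condition on the history just before the anchors of step $t$ are drawn. Since this is a scoring step, $d(\mu_t,\nu_t)\le\beta+5\gamma$. Applying (2) to the filling $\mu_t^s\times\nu_t^s$ shows that $V_t$ has conditional mean at most $\kappa+5\lambda\gamma$. By (1), $\xi_t(a)+\xi_t(b)$ has conditional mean at least $d_{ab}$ while both items are present.

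Both variables lie in $[-2K,2K]$. Apply the Azuma–Hoeffding inequality to their centered sums, padded with zeros after termination or deletion. Each one-sided deviation of size $\gamma N$ has probability at most $\exp(-\gamma^2N/(8K^2))\le n^{-5}$. Take a union bound over the sum of the $V_t$ and the at most $n^2$ pairs. Outside an event of probability $O(n^{-3})$, (3) gives, for every surviving pair,
$$N(d_{ab}-\gamma)\le C(a)+C(b)\le N(\kappa+5\lambda\gamma+3\gamma).$$
Hence $d_{ab}\le\kappa+(5\lambda+4)\gamma\le\tau$. □

*Proof of Thm. 6.* There are $2(n-1)$ calls to Trim. In the ideal run, the conclusions of Lem. 12 hold for all of them with probability $1-O(n^{-2})$. Assume that they do.

*Cost.* Merge sort makes $O(n\log n)$ measurements. The interval lengths sum to $O(n\log n)$. The run therefore makes $O(n\log n)$ measurements and uses $O(n\log^2n)$ users.

*Every $\beta$-cut is kept.* Let $(A^*,B^*)$ be a $\beta$-cut. For $a\in A^*$ and $b\in B^*$, we have $d_{ab}\le\beta$ and $d_{ba}\ge1-\beta$. Since $\gamma<1/2-\beta$, every comparison across the cut puts the item of $A^*$ first. If two lists each have their $A^*$ items first, so does their merge. By induction, the cut is a boundary of the sorted order. A reported pair has dissent above $\beta$, so it cannot cross this boundary. The boundary is never erased.

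*Every kept boundary is a $\tau$-cut.* Let boundary $j$ remain, and let $a\le j<b$. Take the interval whose halves satisfy $a\in A$ and $b\in B$. In the next two cases, $\max A$ refers to the full half.

- Suppose $j\le\max A$. If the left call deleted $a$, it reported a pair $(a',b')$ with $a'\le a\le j\le\max A<b'$. That would erase $j$. So $(a,b)$ survives the left call.
- Suppose $j>\max A$. If the right call deleted $b$, it reported a pair with $a'\le\max A<j<b\le b'$. That would also erase $j$. So $(a,b)$ survives the right call.

In both cases, $d_{ab}\le\tau$ by Lem. 12(ii).

Finally, couple the real and ideal runs until the first inaccurate measurement. The chance of one among the first $O(n\log n)$ measurements is $O(n^{-3}\log n)$. The real run therefore has the same cost and output with probability $1-O(n^{-2})$. □

### A.4 Lower bounds

*Proof of Thm. 7(b).* Let $s=\lfloor n/2\rfloor$. Since $\psi_{k,s}(\beta)>\tau$, Def. 2 provides laws $P,Q$ with $\mathbb E_QI>\tau$. Identify the slots with items. If $n$ is odd, add an item that everyone ranks last.

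For $(a,b)\in X\times Y$, relabel $Q$ within $X$ and within $Y$ so that $a,b$ take the places of $x_1,y_1$. Call the result $Q^{ab}$. This relabeling leaves $P$ unchanged. So $P$ and $Q^{ab}$ agree on every slate of size at most $k$ that does not contain both $a$ and $b$.

Let $E_{ab}$ be the event that the procedure displays $a\succ b$ and never shows the two items together. This event has the same probability under $P$ and $Q^{ab}$, even if queries return exact distributions. Under $Q^{ab}$ it is a failure. Hence $\Pr_P(E_{ab})\le\delta$.

Under $P$, every pair in $X\times Y$ has dissent at most $\beta$. A successful ranking displays all these pairs. A successful labeling displays at least half, because $\varepsilon n^2\le s^2/2$. Each slate contains at most $k^2/4$ of them. Therefore
$$\delta s^2\ge\sum_{(a,b)\in X\times Y}\Pr\nolimits_P(E_{ab})\ge(1-\delta)\frac{s^2}2-\frac{pk^2}4.$$
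This gives $p\ge2(1-3\delta)s^2/k^2\ge s^2/k^2$. □

*Proof of Thm. 7(a).* The upper bounds are Thms. 5 and 6. For the finitely many $n$ at which the failure probability in Thm. 6 exceeds $\delta$, test every pair.

For the ranking lower bound, let all users share one uniformly random strict order. The procedure must output this order. For each fixed random seed there are at most $(k!)^p$ answer sequences. Hence $(k!)^p\ge(1-\delta)n!$, and $p=\Omega(n\log n)$.

For labeling, independently make each item *high*, *middle* or *split* with equal probabilities. Each user forms three classes. High items go in the top class and middle items in the middle class. Each split item goes in the top or bottom class by an independent fair coin. Within a class, items are ordered by index. A high item beats a middle item unanimously, while a split item has dissent $1/2>\tau$ against a middle item.

Reveal the set of middle items, and reveal the class of each item whenever it is shown. This only helps the procedure. Given the transcript and the random seed, the remaining types are independent, because the likelihood factors over items. A non-middle item shown $t$ times is split with conditional probability at least $2^{-t}/(1+2^{-t})\ge2^{-t-1}$.

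Suppose $pk\le n\log_2n/100$. Then at most $n/50$ items are shown more than $\frac12\log_2n$ times. With probability $1-o(1)$, there are at least $0.3n$ high items and at least $0.3n$ middle items. In that case, a successful output places at least $0.3n-\varepsilon n^2/(0.3n)\ge0.13n$ non-middle items above some middle item. At least $n/10$ of them were shown at most $\frac12\log_2n$ times. For any such output, the conditional probability that none of these is split is at most
$$\Big(1-\frac1{2\sqrt n}\Big)^{n/10}=o(1).$$
The average success probability is thus $o(1)$, so the procedure fails on some population. □

*Proof of Prop. 11.* Let $\rho=p\binom k2/\binom n2$. This bounds the fraction of pairs that share a slate.

For nonadaptive ranking, let all users share one uniformly random strict order. Its top two items share a slate with probability at most $\rho$. If they do not, swapping them leaves the data unchanged, and the conditional success probability is at most $1/2$. Thus $1-\delta\le1/2+\rho$.

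For labeling with $\varepsilon=0$, let $P$ give the items independent uniform utilities. All dissents between distinct items are $1/2$, so the output must be empty. Let $Q^{ab}$ instead place $b$ immediately below $a$ for every user, so that the output must contain $(a,b)$. The two laws agree on slates that do not contain both items. For some pair, the probability under $P$ that the output is empty and the pair is never shown is at least $1-\delta-\rho$. This event is a failure under $Q^{ab}$, so $\rho\ge1-2\delta$. □

### A.5 Value of the threshold

*Proof of Thm. 8.* Write $M=M_k$. Steps 1 and 2 construct pairs $(P,Q)$ for every $s$. Steps 3 and 4 construct certificates.

**Step 1: $\psi_k(\beta)\ge\sqrt{2\beta}$.** Assume $\beta>0$ and let $t=\sqrt{2\beta}$. Under $P$, utilities are independent, uniform on $[1-t,2-t]$ for $X$ and uniform on $[0,1]$ for $Y$. Then $\mathbb E_PI=t^2/2=\beta$.

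Fix $t'\in(0,t)$. Under $Q$, draw $W$ uniformly from $[0,1]$, independently of the other slots. Give $x_1$ utility $1-t+W$, and give $y_1$ utility $(W+1-t')\bmod1$. Each of these has its original marginal, so $P$ and $Q$ agree on blind sets. Whenever $W<t'$, we have $y_1\succ x_1$. Hence $\psi_{k,s}(\beta)\ge t'$. Let $t'\uparrow t$.

**Step 2: $\psi_k(\beta)\ge1/M$.** We use two quadrature rules [1, §25.4], rescaled to $[0,1]$. Both have positive weights that sum to one.

- The Radau rule with $r+1$ nodes is exact up to degree $2r$ and has weight $1/(r+1)^2$ at $0$.
- The Lobatto rule with $r+1$ nodes is exact up to degree $2r-1$ and has weight $1/(r(r+1))$ at $0$.

Use the first rule if $k=2r+1$ and the second if $k=2r$. We obtain a random variable $W\in[0,1]$ with $\Pr(W=0)=1/M$ whose first $k-1$ moments are those of the uniform law.

Under $P$, utilities are independent, uniform on $[0,1]$ for $X$ and uniform on $[-1,0]$ for $Y$. So $\mathbb E_PI=0$. Under $Q$, give $x_1$ utility $W$ and $y_1$ utility $-W$, independently of the other slots. When $W=0$, put $y_1$ above $x_1$. Then $\mathbb E_QI=1/M$.

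Given $W$, the probability of any order on a blind set is a polynomial in $W$ of degree at most $k-1$. Its mean is unchanged if $W$ is made uniform, and a uniform $W$ gives the marginal of $P$. So the two laws agree on blind sets.

**Step 3: $\psi_k(\beta)\le1/M+(M-1)\beta$.** We first construct a polynomial $R$ of degree at most $k-1$ such that, on $[0,1]$,
$$R\ge0,\qquad R(u)\ge1-(M-1)u,\qquad\int_0^1R=\frac1M. \tag{4}$$

The Legendre polynomial $L_j$ has the parity of $j$ and satisfies $L_j(1)=1$ and $|L_j'|\le j(j+1)/2$ on $[-1,1]$. The functions $L_j(1-2u)$ are orthogonal on $[0,1]$, with squared norms $1/(2j+1)$. For a finite set $J$ of nonnegative integers, put
$$D=\sum_{j\in J}(2j+1),\qquad D'=\sum_{j\in J}(2j+1)j(j+1),\qquad\pi(u)=\frac1D\sum_{j\in J}(2j+1)L_j(1-2u).$$
Then $\pi(0)=1$, $\int_0^1\pi^2=1/D$, and $|\pi'|\le D'/D$. Hence $\pi(u)^2\ge2\pi(u)-1\ge1-2D'u/D$.

If $k=2r+1$, take $J=\{0,\dots,r\}$. Then $D=M$ and $D'=M(M-1)/2$, so $R=\pi^2$ satisfies (4).

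If $k=2r$, take $J=\{r-1,r-3,\dots\}$. Then $D=M/2$ and $D'=M(M-2)/4$. Let $R=(1-u)\pi^2$. Since $\pi^2$ is symmetric about $1/2$, we have $\int_0^1R=1/(2D)=1/M$. Also $R\ge(1-u)(1-(M-2)u)\ge1-(M-1)u$. So (4) holds again.

Now let $u$ and $v$ be the fractions of $x_2,\dots,x_s$ ranked below $x_1$ and below $y_1$, respectively. Set
$$f=R(u),\qquad g=(M-1)v.$$
The power $u^j$ is an average of indicators involving $x_1$ and at most $j$ anchors. So $f$ and $g$ have the form required in Def. 3. Both are nonnegative. If $y_1\succ x_1$, then $v\ge u$, and (4) gives $f+g\ge1$. This proves (C1).

Under an exchangeable law, $u$ is uniform on $\{0,\frac1{s-1},\dots,1\}$ and $\mathbb Ev=\mathbb EI$. Thus (C2) holds with
$$\lambda=M-1,\qquad c=\frac1s\sum_{i=0}^{s-1}R\Big(\frac i{s-1}\Big).$$
As $s\to\infty$, $c\to1/M$. Apply Lem. 4.

**Step 4: $\psi_k(\beta)\le\sqrt{2\beta+1/(k-1)}$.** Let $m=k-1$ and $t=\sqrt{2\beta+1/m}$. We may assume $t\le1$. Put $q=(1+t)/2$ and define
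$$h(u)=(q-u)_+,\qquad\phi=\min\{1,h/t\}.$$
Let $\Phi=B_m\phi$, where $B_m\phi(u)=\sum_j\phi(j/m)\binom mju^j(1-u)^{m-j}$ is the Bernstein polynomial. On $[0,1]$, it inherits from $\phi$ the properties
$$0\le\Phi\le1,\qquad-1/t\le\Phi'\le0,\qquad\Phi(1-u)=1-\Phi(u).$$

This time let $u$ and $v$ be the fractions of all $2s-2$ anchors ranked below $x_1$ and below $y_1$. Set
$$f=\Phi(u),\qquad g=1-\Phi(v).$$
As in Step 3, these are nonnegative and have the required form. If $y_1\succ x_1$, then $v\ge u$ and $f+g\ge1$. This proves (C1).

For (C2), let $\bar r(z)$ be the number of slots below $z$, divided by $2s$. Define
$$V=\frac1s\sum_{x\in X}\Phi(\bar r(x))+\frac1s\sum_{y\in Y}\big(1-\Phi(\bar r(y))\big).$$
We have $|u-\bar r(x_1)|\le1/s$ and $|v-\bar r(y_1)|\le1/s$. So every exchangeable $P$ satisfies $\mathbb E_P(f+g)\le\mathbb E_PV+2/(st)$.

Suppose a ranking has $w$ pairs $(x,y)\in X\times Y$ with $y\succ x$. It takes $w$ adjacent swaps to move all of $X$ above $Y$, and each swap changes $V$ by at most $1/(s^2t)$. Hence $V\le V_0+w/(s^2t)$, where $V_0$ is the value with $X$ above $Y$. By exchangeability, $\mathbb E_Pw=s^2\,\mathbb E_PI$. Thus (C2) holds with $\lambda=1/t$ and $c=V_0+2/(st)$. Since $V_0$ is a Riemann sum,
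$$c\to2\int_{1/2}^1\Phi+2\int_0^{1/2}(1-\Phi)=4\int_{1/2}^1\Phi\qquad\text{as }s\to\infty.$$

It remains to bound this integral. We have $t\Phi\le B_mh$. Also $B_mh\ge h$, by Jensen's inequality. Therefore
$$t\int_{1/2}^1\Phi\le\int_{1/2}^1h+\int_0^1(B_mh-h)=\frac{t^2}8+\int_0^1B_mh-\frac{q^2}2.$$
Each Bernstein basis polynomial has integral $1/(m+1)$. By convexity, $(mq-j)_+\le\int_{j-1/2}^{j+1/2}(mq-y)_+\,dy$. So
$$\int_0^1B_mh-\frac{q^2}2\le\frac{(mq+1/2)^2}{2m(m+1)}-\frac{q^2}2=\frac{mq(1-q)+1/4}{2m(m+1)}\le\frac1{8m}.$$
By Lem. 4,
$$\psi_k(\beta)\le\frac t2+\frac1{2mt}+\frac\beta t=t.$$

**Step 5: the factor of two.** If $M_k\sqrt\beta\le1$, Step 3 gives $\psi_k(\beta)\le1/M_k+\sqrt\beta$, which is at most twice the lower bound.

Otherwise, take the least $j$ with $y:=M_j\sqrt\beta>1$. Since $M_1=1$ and $M_j\le2M_{j-1}$, we have $2\le j\le k$ and $y\le2$. Increasing $k$ adds constraints in Def. 2, so $\psi_k\le\psi_j$. Step 3 now gives
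$$\psi_k(\beta)\le(y+1/y)\sqrt\beta\le2.5\sqrt\beta\le2\sqrt{2\beta}.\qquad\square$$

*Proof of Cor. 9.* Combine Thm. 7 with the two square-root bounds of Thm. 8. □

*Proof of Prop. 10.* A Plackett–Luce population with weights $w_i$ ranks items by the utilities $W_i^{1/w_i}$, where the $W_i$ are independent and uniform on $[0,1]$. Scale the weights so that $w_b=1$. The support bound then says that $w_a\le4$.

Replace $W_b$ by $(W_a+0.48)\bmod1$. This preserves the law on every slate that omits $a$ or $b$. On $[0,1]$, the maximum of $y^{1/4}-y$ is $\frac34\,4^{-1/3}<0.48$. So whenever $W_a<0.52$,
$$W_b=W_a+0.48>W_a^{1/4}\ge W_a^{1/w_a},$$
and the user prefers $b$ to $a$. □
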